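# Layered Graph Models for Hop Constrained Connected Facility Location: A Strict Hierarchy with Tight Ratios

Claude

*Autonomous unpublished manuscript*

In the Hop Constrained Connected Facility Location problem (HC ConFL), customers are assigned to open facilities, and these are joined to a root by a tree of depth at most $H$. Ljubić and Gollowitzer gave cut models on a large and on a small layered graph, and stated that their LP bounds are equal. We show that the equality fails for every $H\ge2$ and determine the true relation. For undirected core networks with non-negative costs, the worst-case ratio of the two bounds is $\Theta(\sqrt{\log H})$.

We also introduce a layered graph with at most three times as many arcs as the small one. Its cut model dominates both models, as well as the Steiner arborescence model of the same authors. For $k\ge2$ customers and $H\ge3$, its largest gain over each of the three lies between $\sqrt k/2$ and $\sqrt k/2+1$. No finer splitting of the opening variables by routes can exceed the latter factor.

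Keywords: Connected Facility Location; Hop constraints; Layered graphs; Disaggregation; LP-relaxations

---

## 1. Introduction

An access network consists of cabinets that serve subscribers and of a core network that ties the cabinets to a central office. Every link between the office and a cabinet can fail, so planners bound the number of such links. Layered graph models enforce this bound by keeping one copy of each node for every possible depth. The modeler must then decide whether the copies of a facility share one opening variable or receive several. This article measures the effect of that decision on the LP bound.

**Problem Definition** We use the problem as introduced by Ljubić and Gollowitzer (2013).

**Definition 1** (HC ConFL)**.** An instance consists of:

- an undirected *core graph* $(S,E_S)$, a set of *facilities* $F\subseteq S$ and a *root* $r\in F$;
- a set $R$ of $k$ *customers* and a set of *assignment edges* $E_R\subseteq F\times R$;
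- edge costs $c\ge0$, opening costs $f\ge0$ and a hop limit $H$.

A solution opens some facilities, including $r$, and assigns every customer to an open facility along an assignment edge. It also selects a tree of core edges in which every open facility is at most $H$ edges from $r$. The total cost of the tree, the openings and the assignments is to be minimized.

All instances are assumed feasible, with $H\ge2$. We set $f_r=0$, since a common additive constant only moves the ratios below closer to one.

**Our Contribution** The polyhedral study of Ljubić and Gollowitzer culminates in the claim that two models, $CUT^R_x$ and $CUT^R_{x,z}$, have equal LP bounds (Lemma 9; numbering refers to the manuscript version of their article). This is their reason for using the smaller layered graph. They also define a Steiner arborescence model $CUT_{sa}$ on that graph. We add a model $CUT_{arc}$ and prove the following.

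1. The LP bounds are ordered as $CUT^R_x\le CUT^R_{x,z}\le CUT_{sa}\le CUT_{arc}$. The first inequality can be strict, already with five core nodes and two customers (Theorem 1).
2. Over all instances with hop limit $H$, the worst-case ratio of $CUT^R_{x,z}$ to $CUT^R_x$ is $\Theta(\sqrt{\log H})$ (Theorem 2).
3. For $k\ge2$ and $H\ge3$, each of the other two steps can gain a factor $\sqrt k/2$. The whole chain never gains more than $\sqrt k/2+1$ (Theorem 3).

Thus the purpose of the equivalence claim can be achieved in a stronger form. A graph of essentially the small size always matches the bound of the large one, and can exceed it by an unbounded factor.

Section 2 discusses earlier work. Section 3 defines the models, and Section 4 compares them. The proof of Theorem 2 is in the Appendix.

## 2. Literature Review

**Layered graphs and Connected Facility Location** Gouveia, Simonetti and Uchoa (2011) modeled hop constrained spanning trees as Steiner arborescences in layered graphs. Gouveia, Leitner and Ruthmair (2019) survey later uses of the technique. Gollowitzer and Ljubić (2011) compared models for Connected Facility Location without hop limits, and Ljubić and Gollowitzer (2013) combined the two subjects. Bley, Hashemi and Rezapour (2013) treated a survivable variant. We know of no earlier separation of $CUT^R_x$ from $CUT^R_{x,z}$.

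**Relaxations of the Steiner arborescence problem** Zosin and Khuller (2002) showed that the directed cut relaxation has integrality gap $\Omega(\sqrt k)$. Li and Laekhanukit (2022) obtained a gap polynomial in the number of nodes. The lower bounds in Theorem 3 use the set system of Zosin and Khuller. The example in Theorem 1 adapts its two-terminal case, the butterfly network of Ahlswede et al. (2000). The gates in the Appendix are a product version of the same idea.

On graphs with $\ell$ layers, the gap drops to $O(\ell\log k)$ after $O(\ell)$ rounds of lift-and-project (Rothvoß 2011, Friggstad et al. 2014), or with variables indexed by whole paths (Pashkovich, Pozzi and Sanità 2026). Hajiaghayi and Yun (2026) obtain the factor $O(j^3k^{1/j})$ with an LP of size $|V|^{j+O(1)}$. Our model indexes only the opening variables, and only by the last arc of a path. It does not have these gap guarantees, but it keeps the size of the small layered graph up to a constant factor.

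Two further ideas in the Appendix have well-known antecedents. Random delays were used in packet routing by Leighton, Maggs and Rao (1994). Charging a new root path to a stretch of comparable cost is the principle behind the trees of Khuller, Raghavachari and Young (1995).

## 3. (M)ILP Formulations for HC ConFL

**Notation** The *layered core* $L$ has the node $r=(r,0)$, the nodes $(i,p)$ for $i\in S\setminus\{r\}$ and $1\le p<H$, and the nodes $(i,H)$ for $i\in F\setminus\{r\}$. Each orientation $ij$ of a core edge gives an arc $((i,p-1),(j,p))$ of cost $c_{ij}$ whenever both ends exist. We call $p$ the *level* of this arc and of its head.

For a digraph $D$ that contains $r$ and the customers, let
$$\mathcal P(D)=\{X\in[0,1]^{A(D)}:\ X(\delta^-(W))\ge1\ \text{ for all } W\subseteq V(D)\setminus\{r\},\ W\cap R\ne\emptyset\}.$$
Every graph below has an arc $rt$ of cost $c_{rt}$ for each $rt\in E_R$. In the constructions, $i$ ranges over $F\setminus\{r\}$. We state the LP-relaxations, with all variables in $[0,1]$, and write $v_{LP}$ for their values. The integer models require binary variables.

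### 3.1. The Models of Ljubić and Gollowitzer

The graph $LG_{x,z}$ extends $L$ by an arc $((i,p),t)$ of cost $c_{it}$ for every $it\in E_R$ and every level $p$. Each copy of a facility has its own opening variable:
$$(CUT^R_{x,z})\qquad \min\Big\{cX+\sum_i f_i\sum_{p=1}^H Z_i^p:\ X\in\mathcal P(LG_{x,z}),\ X_{(i,p)t}\le Z^p_i\Big\}.$$

The graph $LG_x$ extends $L$ by arcs $((i,p),(i,H))$ of cost zero for $p<H$, and by one arc $((i,H),t)$ of cost $c_{it}$ for every $it\in E_R$:
$$(CUT^R_{x})\qquad \min\Big\{cX+\sum_i f_iz_i:\ X\in\mathcal P(LG_{x}),\ X_{(i,H)t}\le z_i\Big\}.$$

The model $CUT_{sa}$ has no variables $z$. It adds $f_i$ to the cost of every arc entering $(i,H)$ and minimizes the arc costs over $\mathcal P(LG_x)$.

### 3.2. Opening a Facility Through an Arc

We construct $LG_{arc}$ from $L$ as follows.

- For each facility $i$, add a node $i^*$ and arcs $(i^*,t)$ of cost $c_{it}$ for $it\in E_R$.
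- Subdivide every arc $e$ of $L$ that enters a copy of a facility $i$ by a node $[e]$. The first half costs $c_e$ and the second half costs zero.
- For each such $e$, add an *opening arc* $([e],i^*)$ of cost $f_i$.

The model $CUT_{arc}$ minimizes the arc costs over $\mathcal P(LG_{arc})$. It has at most $3|A(L)|+|E_R|$ variables. Its cuts are separated by one maximum flow computation per customer.

**Lemma 1.** *The integer optimum of $CUT_{arc}$ equals the optimum of HC ConFL.*

*Proof.* Given an HC ConFL solution, place each tree node at the level of its depth. For each open facility, select the opening arc of the tree arc that enters it, and add the assignment arcs. The result is feasible and has the same cost.

Conversely, take an integer solution of $CUT_{arc}$ and one path in it from $r$ to each customer. Use the facilities, assignments and core edges that occur on these paths. In the resulting subgraph every open facility is within $H$ edges of $r$. A breadth-first tree therefore gives a solution of no greater cost. □

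### 3.3. A Common Form of the Relaxations

A *route* is a path in $L$ from $r$ to a copy of a facility. Equivalently, it is a walk of at most $H$ core edges from $r$ to a facility that never returns to $r$. The empty route belongs to the facility $r$. A route to $i$ is *admissible* for $t$ if $it\in E_R$. A *routing* gives every customer $t$ a random admissible route $P_t$.

A *scheme* $\Pi$ is a partition of the non-empty routes in which all routes of a class end at the same facility. The *items* are the arcs of $L$ and the classes of $\Pi$, and a class with facility $i$ costs $f_i$. A route *uses* its arcs and its class. The *load* of an item $\omega$ is $\max_t\Pr[P_t\text{ uses }\omega]$. The cost of a routing is
$$C+\Phi_\Pi+A,$$
where $C$ is the sum of cost times load over the arcs, $\Phi_\Pi$ is the same sum over the classes, and $A$ is the expected total assignment cost. Let $v(\Pi)$ be the minimum cost of a routing.

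**Lemma 2.** *The LP value of each of the four models is $v(\Pi)$ for the following scheme.*

| Model | Two routes to the same facility are in one class |
|---|---|
| $CUT^R_x$ | always |
| $CUT^R_{x,z}$ | if they end at the same level |
| $CUT_{sa}$ | if they end at the same level $p<H$, or with the same arc of level $H$ |
| $CUT_{arc}$ | if they end with the same arc |

*Proof.* By the max-flow min-cut theorem, $X\in\mathcal P(D)$ if and only if $X$ supports a unit flow from $r$ to each customer. The graphs are acyclic, so such a flow comes from a distribution on paths. In each graph the $r$–$t$ paths correspond one-to-one to the admissible routes of $t$.

Once the distributions are fixed, the least feasible value of a variable is the largest probability with which some customer needs it. An assignment arc is needed by one customer only, so these arcs contribute $A$. The core costs contribute $C$.

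In the four models, $f_i$ is paid on $z_i$, on the $Z_i^p$, on the arcs entering $(i,H)$, and on the opening arcs, respectively. The routes that need one of these variables form one class of the table. □

Our lower bounds use weak duality in the following form.

**Lemma 3.** *Let each customer $t$ put prices $\pi_t(\omega)\ge0$ on the items, with $\sum_t\pi_t(\omega)$ at most the cost of $\omega$. Suppose that, for every $t$, every admissible route uses items of total $\pi_t$-price at least $\theta$. Then $v(\Pi)\ge\theta k$.*

*Proof.* Every routing satisfies $C+\Phi_\Pi\ge\sum_t\sum_\omega\pi_t(\omega)\Pr[P_t\text{ uses }\omega]\ge\theta k$. □

## 4. Polyhedral Comparison

Ratios are taken over instances with a positive denominator. In the examples, a *stem of length $g$* is a path of $g$ zero-cost edges from $r$ to a node $r'$, with $r'=r$ if $g=0$.

**Theorem 1.** *Every instance satisfies*
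$$v_{LP}(CUT^R_x)\le v_{LP}(CUT^R_{x,z})\le v_{LP}(CUT_{sa})\le v_{LP}(CUT_{arc}).$$
*For every $H\ge2$ there is an instance with two customers in which the second value is at least $4/3$ times the first.*

*Proof.* Each scheme in Lemma 2 refines the preceding one. Splitting a class cannot decrease $\Phi_\Pi$, since a maximum of sums is at most the sum of the maxima. This proves the inequalities.

For the example, take a stem of length $H-2$, a Steiner node $a$, and facilities $b,u_1,u_2$ with opening costs $1,0,0$. The edges $r'a$ and $r'b$ cost 1. The edges $ab$, $au_1$ and $bu_2$ cost 0. For $j=1,2$, customer $t_j$ can be assigned to $u_j$ or to $b$ at no cost. After the stem, the admissible routes are
$$t_1:\ r'au_1,\ \ r'b,\ \ r'ab;\qquad\qquad t_2:\ r'bu_2,\ \ r'ab,\ \ r'b.$$
Let each customer take its first two routes with probability $1/2$ each. In $CUT^R_x$, both unit-cost arcs and the facility $b$ have load $1/2$, so the cost is $3/2$.

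For $CUT^R_{x,z}$, let $t_1$ put price 1 on the arc $r'a$ of level $H-1$ and on the class of $(b,H-1)$. Let $t_2$ put price 1 on the arc $r'b$ of level $H-1$ and on the class of $(b,H)$. Lemma 3 gives a value of at least 2. □

The example shows where the proof of the equivalence claim breaks down. That proof takes $Z_i^p$, for $p<H$, from the arc $((i,p),(i,H))$, and gives the remainder of $z_i$ to $Z_i^H$. Here $Z_b^{H-1}$ takes all of $z_b=1/2$, although $t_2$ needs another $1/2$ at level $H$. No constraint of $CUT^R_x$ makes $z_i$ pay separately for different customers arriving at different levels.

**Theorem 2.** *Let $\gamma(H)$ be the supremum of $v_{LP}(CUT^R_{x,z})/v_{LP}(CUT^R_x)$ over all instances with hop limit $H\ge2$ and any number of customers. Then*
$$\gamma(H)=\Theta\big(\sqrt{\log H}\big).$$

The square root comes from a balance of two costs. A route can postpone its arrival by going back and forth on an edge. Narrowing the range of arrival levels by a factor $2^n$ in this way multiplies the core cost by about $n$. About $(\log H)/n$ ranges remain, and each pays the opening cost once.

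**Theorem 3.**

1. *Every instance and every scheme $\Pi$ satisfy $v(\Pi)\le(1+\sqrt k/2)\,v_{LP}(CUT^R_x)$. In particular, this bound holds for $CUT_{arc}$.*
2. *For all $k\ge2$ and $H\ge2$, some instance has $v_{LP}(CUT_{sa})/v_{LP}(CUT^R_{x,z})\ge\sqrt k/2$.*
3. *For all $k\ge2$ and $H\ge3$, some instance has $v_{LP}(CUT_{arc})/v_{LP}(CUT_{sa})\ge\sqrt k/2$.*

*Proof.* For part 1, take an optimal routing for $CUT^R_x$, with facility loads $z_i$ and cost $C+\Phi+A$. Put $\beta=\sqrt k/2$. For each facility $i\ne r$ that has a route, fix a cheapest route $Q_i$, of core cost $q_i$. Let $\psi_i=\min\{1,\beta f_i/q_i\}$, with $\psi_i=1$ if $q_i=0$. Whenever a customer draws a route to $i$, replace it by $Q_i$ with probability $\psi_i$.

The assignment cost does not change. A customer switches to $Q_i$ with probability at most $\psi_iz_i$. The replacements therefore contribute at most $\sum_i\psi_iz_iq_i\le\beta\Phi$ to the core cost and at most $\Phi$ to $\Phi_\Pi$.

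The retained routes contribute at most $C$ to the core cost. We bound their opening costs customer by customer. Since $x(1-x)\le1/4$, we have $(1-\psi_i)f_i\le q_i/(4\beta)$. Moreover, $q_i\le c(P_t)$ whenever $P_t$ ends at $i$, and $\mathbb E\,c(P_t)\le C$. So the retained routes contribute at most $kC/(4\beta)=\beta C$ to $\Phi_\Pi$. The total is at most $(1+\beta)(C+\Phi)+A$.

For parts 2 and 3, let $b=\lceil\sqrt k\rceil-1$ and take a stem of length $g$. Each $b$-subset $I$ of $R$ is a Steiner node, joined to $r'$ at cost $b$. Each $(b+1)$-subset $J$ is a facility of opening cost 1. It is joined at no cost to every $I\subset J$, and it can serve the members of $J$ at no cost.

Let $H\in\{g+2,g+3\}$. The core is bipartite, so every non-empty route consists of the stem followed by $r'IJ$.

Customer $t$ chooses $I$ uniformly. If $t\notin I$, it continues to $J=I\cup\{t\}$, and otherwise to a uniformly chosen $J\supset I$. The core cost is $b$. By symmetry, $J$ is uniform among the sets that contain $t$. With one class per facility, the routing thus costs
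$$b+\binom k{b+1}\Big/\binom{k-1}{b}=b+\frac k{b+1}\le2\sqrt k.$$

Now suppose that routes with different last arcs are in different classes. Let $t$ put price 1 on the arc $r'I$ of level $g+1$ for each $I\ni t$. For each $I\not\ni t$, let it put price 1 on the class of the route through $I$ and $I\cup\{t\}$. Lemma 3 gives a value of at least $k$.

For $H=g+2$, the first estimate applies to $CUT^R_{x,z}$ and the second to $CUT_{sa}$. For $H=g+3$, all non-empty routes end at level $H-1$. Then the first estimate applies to $CUT_{sa}$ and the second to $CUT_{arc}$. □

Table 1 collects the consequences of Theorems 1–3.

Table 1: Worst-case ratios of the LP bounds.

| Stronger model | Weaker model | Worst-case ratio | Range |
|---|---|---|---|
| $CUT^R_{x,z}$ | $CUT^R_x$ | $\Theta(\sqrt{\log H})$, and at least $4/3$ | $H\ge2$, $k$ unrestricted |
| $CUT_{sa}$ | $CUT^R_x$ or $CUT^R_{x,z}$ | in $[\sqrt k/2,\ \sqrt k/2+1]$ | $H\ge2$, $k\ge2$ |
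| $CUT_{arc}$ | any of the other three | in $[\sqrt k/2,\ \sqrt k/2+1]$ | $H\ge3$, $k\ge2$ |

## 5. Conclusions

Splitting the opening variables by level strengthens the customer-based cut model, by a worst-case factor of order $\sqrt{\log H}$. Splitting them by entering arc is always at least as strong and needs no copies of the assignment arcs. Up to an additive 1, its largest gain for given $k$ equals that of one opening variable per route.

These are worst-case results, and we have not tested $CUT_{arc}$ computationally. The instances for Theorems 2 and 3 are very large, and the four bounds coincide when all opening costs vanish. The leading constant of $\gamma(H)$ remains open.

## Appendix

### Proof of Theorem 2: the lower bound

Fix an integer $n\ge1$, put $s_j=2^{5nj}$ for $0\le j\le n$, and let $H\ge5s_n$. We construct an instance with ratio at least $n/6$. Since $s_n=2^{5n^2}$, this gives $\gamma(H)=\Omega(\sqrt{\log H})$.

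**The instance** A *demand* is a pair of integers $d=(v,j)$ with $s_n\le v<2s_n$ and $1\le j\le n$. Its *origin* is $o(d)=s_j(\lfloor v/s_j\rfloor-1)\ge0$, so that
$$s_j\le v-o(d)<2s_j.\tag{1}$$
There are $N=ns_n$ demands. The customers are the triples $(d,x,y)$ with $x,y\in\{1,\dots,H\}$, so $k=NH^2$. A *profile* $a$ assigns a pair $a_d\in\{1,\dots,H\}^2$ to every demand $d$. Let $M$ be the number of profiles. The core has three parts.

- For each profile $a$, a *gate* $g_a$ is joined to $r$ by an edge of cost $k$.
- For each profile $b$, a *line* $\Lambda_b$ is a path with nodes numbered $0,\dots,2s_n-1$. Its nodes $v\ge s_n$ are facilities of opening cost $n$. Node $v$ can serve, at no cost, the customers $(d,x,y)$ with $d=(v,j)$ for some $j$ and $(x,y)=b_d$.
- For each $a$, each $d=(v,j)$ and each $x$, a *feeder* $(a,d,x)$ is a path of $H-2-2s_j$ edges that starts at $g_a$ and whose other nodes are new. For each $y$, a *link* edge joins its last node to node $o(d)$ of $\Lambda_b$, where $b$ is obtained from $a$ by replacing $a_d$ with $(x,y)$.

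All core edges not incident to $r$ cost 1. Every feeder has more than $2s_n$ edges.

**A cheap routing for $CUT^R_x$** Customer $(d,x,y)$, with $d=(v,j)$, chooses a uniform gate $g_a$. It follows the feeder $(a,d,x)$ and the link for $y$, and so reaches a line at level $H-2s_j$. It then walks along the line to node $v$, which is possible by (1).

The root arcs, feeder arcs and links that are used have load $1/M$. Each of these three groups costs at most $k$.

A customer visits any given line with probability at most $H^2/M$. For fixed $j$ there are $s_n/s_j$ origins. Within a line, the customers with the same $j$ and the same origin follow initial parts of one path of $L$, which has fewer than $2s_j$ arcs. Hence at most $2N$ arcs are used per line, at a total cost of at most $2k$.

The facilities cost at most $Ms_n\cdot n\cdot H^2/M=k$. Therefore $v_{LP}(CUT^R_x)\le6k$.

**Positions and labels** We attach the following data to all nodes other than the root and the gates. The *position* of a line node is its number. The position of a node of a feeder $(a,d',x')$ is $o(d')$. Adjacent nodes differ in position by at most one.

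For a fixed demand $d$, we also define *$d$-labels*:

- a node of $\Lambda_b$ has the components of $b_d$ as its first and second label;
- a node of a feeder $(a,d',x')$ with $d'\ne d$ has the components of $a_d$;
- a node of a feeder $(a,d,x')$ has first label $x'$ and no second label.

Adjacent labeled nodes have the same first label. They also have the same second label if both have one.

**Prices for $CUT^R_{x,z}$** Customer $t=(d,x,y)$, with $d=(v,j)$, sets the following prices and no others.

(a) It puts price $n$ on the arc from $r$ to $g_a$ whenever $a_d$ has first component $x$.

(b) It puts price $n$ on the class of $(i,H-\sigma)$ whenever $i$ can serve $t$ and $s_{j-1}<\sigma\le s_j$.

(c) For $s_{j-1}\le u<s_j$, it puts price $1/(2u+1)$ on each arc of level $H-u$ whose head has $d$-labels $(x,y)$ and a position within $u$ of $v$.

A root arc receives $nNH\le k$ in total. In (b), the class determines $v$, $j$ and the line, and hence the customer. In (c), the level determines $j$ and the position leaves at most $2u+1$ choices of $v$. For each choice, the labels determine $(x,y)$. So no item receives more than its cost.

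Let $P$ be an admissible route for $t$, and let $g_a$ be its first gate. We show that $P$ pays at least $n$. By (a), we may assume that the first component of $a_d$ is not $x$.

Until $P$ meets a line, it stays on $g_a$ and its feeders. It leaves them by a link of some feeder $(a,d',x')$, with at most $2s_n$ hops left. These do not suffice to reach a gate again. So the first $d$-label is constant from this feeder to the end of $P$, where it equals $x$. This forces $d'=d$.

The first line node of $P$ thus has position $o(d)$ and level at least $H-2s_j$. By (1), at least $s_j$ arcs follow it. Hence $P$ ends at a level $H-\sigma$ with $\sigma\le s_j$. If $\sigma>s_{j-1}$, then $P$ pays $n$ by (b).

Otherwise, let $s_{j-1}\le u<s_j$. The node of $P$ at level $H-u$ is followed by $u-\sigma<s_j$ arcs, so it comes after the first line node. This node and all later ones have positions within $u$ of $v$. By (1), none of them has position $o(d)$, so all of them have a second label. Their labels therefore equal those of the last node, namely $(x,y)$. By (c), the route pays at least
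$$\sum_{u=s_{j-1}}^{s_j-1}\frac1{2u+1}\ge\frac13\ln\frac{s_j}{s_{j-1}}=\frac{5\ln 2}{3}\,n>n.$$
Lemma 3 gives $v_{LP}(CUT^R_{x,z})\ge nk$. □

### Proof of Theorem 2: the upper bound

Splitting by level multiplies the opening cost by at most $H$, so we may assume $H\ge20$. Both LP values are continuous in the costs, so we may also assume that all core edges have positive cost. Put
$$n=\big\lceil\sqrt{\log_2H}\,\big\rceil,\qquad H_1=\lfloor H/10\rfloor.$$

Fix an optimal routing for $CUT^R_x$, with arc loads $X_e$, facility loads $z_i$ and cost $C+\Phi+A$. A non-empty route is *short* if it has at most $H_1$ arcs, and *long* otherwise. We replace every non-empty route by a random route to the same facility, which leaves $A$ unchanged.

If the use of an item is split into cases, its load is at most the sum of the loads of the cases. We apply this fact repeatedly. In particular, the upper bound follows by adding the estimates of Lemmas 4 and 5, in which opening costs refer to the scheme of $CUT^R_{x,z}$.

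To *triple* an edge of a walk means to traverse it forward, backward and forward again. Any edge of a route except the first can be tripled without revisiting $r$.

**Lemma 4.** *The long routes can be replaced at core cost $O(n)\,C$ and opening cost $O(n)\,\Phi$.*

*Proof.* For a long route with $p$ arcs, put $s=H-p$ and $u=\lfloor s/2\rfloor$. Draw an integer $U$ as follows.

- If $p\le H/2$, let $w=\lfloor H/20\rfloor$ and take $U$ uniform in $\{0,\dots,w-1\}$.
- If $p>H/2$, let $w$ be the largest of $1,2^n,2^{2n},\dots$ that is at most $u+1$, and take $U$ uniform in $\{u-w+1,\dots,u\}$.

In both cases $0\le2U\le\min\{s,p-1\}$. Independently, draw $\alpha$ uniformly from $[1/2,1]$. Move the $j$-th node of the route to level
$$\tau_j=j+2\max\{0,\ U-\lfloor\alpha(p-j)\rfloor\},\qquad 0\le j\le p.$$
Then $\tau_0=0$, $\tau_1=1$, $\tau_j-\tau_{j-1}\in\{1,3\}$ and $\tau_p=p+2U\le H$. Tripling the edges with difference 3 yields a route with these levels.

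*Opening cost.* If $p\le H/2$, every final level has probability at most $1/w\le40/H$. If $p>H/2$, then $0\le s-2U<2w$. In that case the route ends in one of the top $2w$ levels, each with probability at most $1/w$, and $w$ takes at most $n+1$ values. Hence
$$\sum_\tau\max_p\Pr[\tau_p=\tau]\le40+2(n+1).$$
The loads of the copies of a facility $i$ thus sum to $O(n)\,z_i$.

*Core cost.* For $j<H$, let $\mu_j(\tau)$ be the maximum of $\Pr[\tau_j=\tau]$ over the lengths $p\ge j$ of long routes. We claim that
$$\sum_\tau\mu_j(\tau)=O(n).\tag{2}$$
The level $\tau=j$ contributes at most 1. On the levels $\tau>j$, the lengths $p\le H/2$ contribute at most 40 in total.

Now let $p>H/2$ and $m=p-j$, and suppose that $\tau_j=\tau>j$ has positive probability. This event fixes the value of $U-\lfloor\alpha m\rfloor$. Its probability is at most $1/w$ by the choice of $U$, and at most $2/m$ for $m\ge1$ by the choice of $\alpha$.

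On this event we have $m<2U\le s$. Therefore
$$H-j=m+s<4(u+1)<2^{n+2}w,$$
and
$$H-\tau+1=m+(s-2U)+2\lfloor\alpha m\rfloor+1\le3m+2w\le5\max\{m,w\}.$$
It follows that
$$\Pr[\tau_j=\tau]\le\min\Big\{\frac{2^{n+2}}{H-j},\ \frac{10}{H-\tau+1}\Big\},$$
a bound that does not depend on $p$. The levels with $H-\tau+1\le(H-j)/2^n$ contribute at most 4. The remaining levels $\tau>j$ contribute at most $10(1+n\ln2)$. This proves (2).

Consider an original arc $e$ of level $j+1$ whose tail is moved to level $\tau$. It gives rise to at most three arcs of cost $c_e$, from a set of three determined by $e$ and $\tau$. Each customer is in this situation with probability at most $X_e\mu_j(\tau)$. Summing over $e$ and $\tau$ and using (2) gives core cost $O(n)\,C$. □

A short route may have too few edges to be delayed cheaply. We therefore replace its initial part.

**Lemma 5.** *The short routes can be replaced at core cost at most $79(2n+1)\,C$ and opening cost at most $10\,\Phi$.*

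*Proof.* Let $G'$ be the core graph without $r$. For a facility $i\ne r$ used by the routing, let $\rho_i>0$ be its cost distance from $r$ in the core graph, with no hop limit. Let $h(i,b)\ge1$ be the largest number of nodes, counted with repetition, on a walk in $G'$ that starts at $i$ and costs at most $b$.

*A scale for each facility.* Call $i$ *deep* if $h(i,5\rho_i)\ge H_1$, and in that case put $T_i=H_1$. Otherwise, consider the interval
$$J_i=\big[\lfloor\log_2h(i,\rho_i)\rfloor,\ \lfloor\log_2h(i,5\rho_i)\rfloor\big].$$
Choose an integer $a_i\in J_i$, taking a multiple of $n$ if there is one, and put $T_i=2^{a_i}$. Then
$$T_i\le\min\{H_1,\,h(i,5\rho_i)\},\qquad\text{and}\qquad h(i,\rho_i)<2T_i\ \text{ if $i$ is not deep}.\tag{3}$$

For a short route $P$ to $i$, put $\lambda(P)=c(P)$ if $i$ is deep, and $\lambda(P)=\rho_i/2$ otherwise. In both cases $\rho_i/2\le\lambda(P)\le c(P)$. An arc is *late* on $P$ if the part of $P$ after it costs less than $\lambda(P)$. Let $\mathcal T(e)$ be the set of values $T_i$ over the short routes on which $e$ is late. We claim that
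$$|\mathcal T(e)|\le2n+1.\tag{4}$$

Suppose that $e$ is late on routes to two facilities $i,i'$ that are not deep. Through the head of $e$, they are joined in $G'$ at cost at most $(\rho_i+\rho_{i'})/2$. The triangle inequality for shortest paths gives $\rho_{i'}\le3\rho_i$, so this connection costs at most $2\rho_i$. Prefixing it to walks from $i'$ shows that $h(i',\rho_{i'})\le h(i,5\rho_i)$. By symmetry, $J_i$ and $J_{i'}$ intersect.

All the intervals that occur at $e$ therefore have a common point. Those that contain no multiple of $n$ lie between the same two consecutive multiples, and give at most $n-1$ values $a_i$. The others give at most $n+1$ values, since $\log_2H\le n^2$. The deep facilities add one value. This proves (4).

*The new route.* Let $P$ be a short route to $i$, and write $T=T_i$ and $\lambda=\lambda(P)$. View each arc as a segment whose length is its cost, and choose a uniform point on the last $\lambda$ units of $P$. We *cut* $P$ at the arc $e$ that contains this point. This arc is late almost surely, and each arc $e$ is chosen with probability at most $c_e/\lambda$.

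Let $v$ be the core node at the head of $e$, and let $Q$ be the remaining walk from $v$ to $i$. It costs less than $\lambda$ and has at most $2T$ edges. The bound on the edges holds for deep $i$ because $P$ is short, and for other $i$ by (3).

Consider the following walk from $r$ to $v$.

1. Go to $i$, along $P$ if $i$ is deep and along a shortest path otherwise. This costs at most $2\lambda$ and uses between 1 and $2T$ edges, by (3) in the second case.
2. Follow a walk of $T-1$ edges in $G'$ of cost at most $5\rho_i$, which exists by (3), and return along it. This costs at most $20\lambda$.
3. Follow $Q$ backward.

This walk never returns to $r$ and has between $T$ and $6T$ edges. For each pair $(v,T)$ that occurs, fix a cheapest walk $W(v,T)$ from $r$ to $v$ with these two properties. Then
$$c(W(v,T))\le23\lambda.\tag{5}$$

Draw $\zeta$ uniformly from $\{0,\dots,T-1\}$, independently of all other choices. The new route is $W(v,T)$, with its edges number $2,\dots,\zeta+1$ tripled, followed by $Q$. It has at most $10T\le H$ arcs.

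*Its cost.* The part before $Q$ is a path of $L$ determined by $(e,T,\zeta)$, and it costs at most $3c(W(v,T))$. By (5), a customer produces a given triple $(e,T,\zeta)$ with probability at most
$$X_e\cdot\frac{23c_e}{c(W(v,T))}\cdot\frac1T.$$
Summing over $\zeta$, these parts cost at most $69c_eX_e$ for each $e$ and each $T\in\mathcal T(e)$.

An original arc $e$ that is retained in $Q$ is also late, so again $T\in\mathcal T(e)$. It moves to one of the first $10T$ levels. Given the original route and the cut, each level has probability at most $1/T$, because of $\zeta$. The retained arcs thus cost at most $10c_eX_e$ for each $e$ and each $T\in\mathcal T(e)$. By (4), the core cost is at most $79(2n+1)C$.

Finally, all new routes to $i$ end in the first $10T_i$ levels, and each of these levels has load at most $z_i/T_i$. The opening cost is therefore at most $10\Phi$. □

Lemmas 2, 4 and 5 give $v_{LP}(CUT^R_{x,z})\le O(n)(C+\Phi)+A=O(\sqrt{\log H})\,v_{LP}(CUT^R_x)$, which completes the proof of Theorem 2. □
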